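# LEARNING CONVEX SYMMETRIC CLASSES OF FUNCTIONS FROM RANDOM SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F$ be a convex, symmetric class of continuous functions on a compact metric space. We compare random samples with optimally chosen measurements for learning a member of $F$ in the uniform norm. Suppose that some method, possibly adaptive, randomized and nonlinear, reaches accuracy $\epsilon$ with probability $2/3$ from $n$ linear measurements of norm at most one, each known to precision $\epsilon/\Lambda$, where $\Lambda\ge1$. We prove that there is a distribution from which

$$m\ \ge\ c\,\Lambda^2\, n\,\ln\frac{2\Lambda n}{\delta}$$

independent function values of the same precision suffice to learn each fixed $f\in F$ to accuracy $16\Lambda\epsilon$ with probability $1-\delta$. The constant $c$ is absolute. For translation-invariant classes on the torus, the uniform distribution works. In general, neither the factor $\ln n$ nor the loss of order $\Lambda$ in accuracy can be removed.

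On the $k$-dimensional torus the class need not be known. Consider all translation-invariant classes as above whose members are bounded by $1$ and lie within $\epsilon$ of their Fejér means of degree $R$. A single learner, given only the numerical parameters, learns each of these classes to accuracy $240\Lambda^3\epsilon$ with probability $1-\delta$ from

$$m\ \ge\ c\,\Lambda^{16}k^2\, n\,\ln^7\frac{2kR\Lambda n}{\epsilon\delta}$$

uniform samples.

**AMS Subject Classification:** 68Q32, 41A65, 65C05

**Key Words:** function learning, PAC learning, uniform approximation, random sampling, optimal recovery

## 1. Introduction

A system learns a function reliably if, with probability at least $1-\delta$, it returns an approximation that is accurate at every point of the domain. Cooper [3] studies this problem for $C^2$ and Hölder functions, using piecewise linear interpolation of random samples. His sufficient sample sizes have the form $n\ln n+n\ln(1/\delta)$, where $n$ counts the cells of a suitable grid. His necessary sizes come from a small region that the sample may miss. He treats one class at a time, and remarks that other authors [19] look instead for optimal sample locations.

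Two questions lie behind that work. How much is lost, for a general class, by sampling at random rather than optimally? And must the learner be designed anew for each class? We answer the first for convex symmetric classes observed with finite precision, and the second for such classes that are translation-invariant and of bounded resolution.

Throughout, $\Omega$ is a compact metric space and $\|\cdot\|$ is the supremum norm. The class $F\subset C(\Omega)$ consists of real functions, is convex, and satisfies $F=-F$. The unit ball of any seminorm qualifies. We fix an *accuracy* $\epsilon$ and a *precision* $\eta$ with $0<\eta\le\epsilon$, and write $\Lambda=\epsilon/\eta$. To avoid trivialities, we assume that some member of $F$ has norm greater than $\epsilon$. The letter $c$ denotes positive absolute constants, not always the same, and all procedures are measurable.

A *learner* receives pairs $(X_i,y(X_i))$, $i=1,\dots,m$, and returns a function $\tilde f$. The $X_i$ are independent with a known distribution $\rho$. The function $y$ is any Borel function with $\|y-f\|\le\eta$, fixed before the sample is drawn. Exact values, $y=f$, are included.

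Its competitor is a *scheme with $n$ measurements*. At each of $n$ steps, the scheme chooses a signed measure $\mu$ of total variation at most $1$, using randomness and all earlier answers. It receives an answer $a(\mu)$ with $|a(\mu)-\int f\,d\mu|\le\eta$. For every $f\in F$ and every such answering rule $a$, its output must lie within $\epsilon$ of $f$ with probability at least $2/3$. Point values, local averages and Fourier coefficients are all allowed. For example, any formula $\sum_{j\le n} f(x_j)\varphi_j$ with error at most $\epsilon/2$ on $F$ and $\|\sum_j|\varphi_j|\|\le\Lambda/2$ is a scheme.

Theorem 4 shows that, for bounded $\Lambda$ and up to a constant factor in accuracy, the order $n\ln n+n\ln(1/\delta)$ suffices for *every* such class. Here $n$ is now the cost of the best scheme. Theorem 7 removes the knowledge of the class, in the translation-invariant case, at the price of further logarithms and powers of $k$ and $\Lambda$. Theorems 8 and 9 give lower bounds. As in [3], each guarantee concerns a fixed target function. Our learners are not piecewise linear, and we make no claim about their running time.

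Random points are known to be nearly optimal for Sobolev classes [10] and in many Hilbert space settings; see the surveys [13], [16]. The general comparisons known to us in the uniform norm lose a power of $n$. Krieg, Novak and Ullrich [11] bound the error of $2n-1$ well-chosen values by $6n$ times a geometric mean of optimal errors for exact measurements. Recovery from $2n$ well-chosen values is possible within a factor $O(\sqrt n)$ of the best approximation from an $n$-dimensional space [12]. Dai and Prymak [4] use translations to bound the measure of level sets from below, and then apply a net argument. Such an argument costs the dimension multiplied by the inverse measure, which is typically of order $n^2$.

Learners that adapt to an unknown class have been constructed for scales of anisotropic smoothness classes [1], [17]. Unknown shift-invariant structure is treated in [9], [14] for denoising on a full grid, with quadratic or pointwise loss. The sources of individual techniques are credited where they are used.

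## 2. Learning a Known Class

We first extract a sampling distribution from a scheme. We then construct a kernel that nearly reproduces $F$, and finally turn that kernel into a learner.

### 2.1. Worst-Case Functions and the Sampling Distribution

The functions hardest to learn are large somewhere but visible only on a small set. For a probability measure $\rho$ on $\Omega$, put

$$v(\rho)=\inf\big\{\rho\{|f|>\eta\}\ :\ f\in F,\ \|f\|>\epsilon\big\}.$$

For $N\ge1$, let $W_N=\{w\in L^2(\rho):\ |w|\le N,\ \int|w|\,d\rho\le1\}$. We call $\rho$ *$N$-detecting* if, for every $f\in F$ with $\|f\|>\epsilon$, some $w\in W_N$ has $\int fw\,d\rho\ge\eta$.

The next proof uses the familiar device of giving uninformative answers, as in lower bounds for statistical queries [6].

**Lemma 1.** *(a) If $v(\rho)>0$, then $\rho$ is $1/v(\rho)$-detecting.*

*(b) If $F$ has a scheme with $n$ measurements, then some $\rho$ is $3n$-detecting. If, in addition, $F$ is invariant under a compact metrizable group acting continuously and transitively on $\Omega$, then the invariant probability measure is $3n$-detecting.*

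*Proof.* For (a), take $w=\operatorname{sign}(f)\mathbf 1_A/\rho(A)$, where $A=\{|f|>\eta\}$.

For (b), run the scheme with every answer equal to $0$. This produces random measures $\mu_1,\dots,\mu_n$ and a random output $h$. Choose a probability measure $\rho$ with $n\rho\ge\sum_iE|\mu_i|$.

Let $f\in F$ have $\|f\|>\epsilon$. For each of the targets $f$ and $-f$, answer $0$ when $|\int f\,d\mu|\le\eta$, and answer exactly otherwise. Let $B$ be the event that $|\int f\,d\mu_i|>\eta$ for some $i$. Outside $B$, both runs return $h$, which cannot be within $\epsilon$ of both targets. Each run fails with probability at most $1/3$, so $P[B]\ge1/3$.

On $B$, let $i^*$ be the first such index, and define

$$\mu=E\Big[\operatorname{sign}\Big(\int f\,d\mu_{i^*}\Big)\,\mu_{i^*}\ \Big|\ B\Big].$$

Then $\mu$ has total variation at most $1$, $|\mu|\le3n\rho$, and $\int f\,d\mu>\eta$. Take $w=d\mu/d\rho$.

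In the invariant case, first modify the scheme. Draw a group element $\gamma$ from Haar measure, apply the old scheme to $f\circ\gamma$, and compose its output with $\gamma^{-1}$. Each $E|\mu_i|$ is now an invariant measure of mass at most $1$. Hence the invariant probability measure can serve as $\rho$. □

### 2.2. A Worst-Case Error Bound for a Kernel

For a kernel $K$ on $\Omega\times\Omega$, write $Ku(x)=\int K(x,z)u(z)\,d\rho(z)$. The following is an instance of the duality used in optimal recovery of linear functionals; compare [5].

**Lemma 2.** *If $\rho$ is $N$-detecting, there is a Borel kernel $K$ such that*

$$|K(x,z)|\le\Lambda N,\qquad\int|K(x,z)|\,d\rho(z)\le\Lambda\tag{1}$$

*everywhere, and $\|f-Kf\|\le\epsilon$ for every $f\in F$.*

*Proof.* Suppose $f\in F$ and $\|f\|>\epsilon$. Apply the hypothesis to $tf\in F$ and let $t$ decrease to $\epsilon/\|f\|$. This gives $\max_{w\in W_N}\int fw\,d\rho\ge\|f\|/\Lambda$. If instead $\|f\|\le\epsilon$, we may use $w=0$. Thus, for each $x$,

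$$\sup_{f\in F}\ \min_{w\in\Lambda W_N}\Big(f(x)-\int fw\,d\rho\Big)\le\epsilon .$$

Both sets are convex, and $\Lambda W_N$ is weakly compact. The minimax theorem gives one $w_x\in\Lambda W_N$ that serves all $f$. By symmetry, $|f(x)-\int fw_x\,d\rho|\le\epsilon$ on $F$.

The pairs $(x,w)$ with this property form a closed subset of $\Omega\times\Lambda W_N$, whose second factor is compact and metrizable in the weak topology. By the Kuratowski–Ryll-Nardzewski selection theorem, $x\mapsto w_x$ can be chosen Borel.

Take refining finite Borel partitions of $\Omega$ with mesh tending to zero. Define $K(x,z)$ as the upper limit of the $\rho$-averages of $w_x$ over the cells containing $z$, using $0$ on null cells. This kernel is Borel and bounded by $\Lambda N$. By martingale convergence, $K(x,\cdot)=w_x$ almost everywhere, for every $x$. □

### 2.3. Sufficient Samples for Reliable Learning of a Known Class

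A plain Monte Carlo estimate of $Ky$ has an error proportional to $\|y\|$, and a union bound over $x$ would introduce the size of the domain. We must avoid both effects.

We start from the repeated correction of residuals in sequential Monte Carlo [8], used for $L^2$ approximation in [18]. Recycling one batch of samples removes the dependence on $\|y\|$. A median over subsequent iterates then confines large errors to a set too small for $K$ to notice.

**Lemma 3.** *Let $K$ satisfy (1), and let $0<\delta<1$. There is a learner using at most $c\Lambda^2N\ln(2\Lambda N/\delta)$ samples from $\rho$ such that, for each bounded Borel function $y$, with probability at least $1-\delta$,*

$$\|y-\tilde f\|\le5\Lambda\,\|y-Ky\|.$$

*Proof.* Put $M=\Lambda N$, $b=y-Ky$ and $\beta=\|b\|$. Let $T$ be the least odd integer with $2^T\ge64M^2/\delta^2$. We use $3T$ independent blocks of $s=\lceil36^2\Lambda^2N\rceil$ samples, which is within the stated bound.

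Let $\rho_t$ be the empirical measure of block $t$, and set

$$K_tu(x)=\int K(x,z)u(z)\,d\rho_t(z),\qquad D_t=K-K_t .$$

For a random function $u$, write $[u]=\sup_x(E\,u(x)^2)^{1/2}$. If $u$ is independent of block $t$, then

$$E\,(D_tu(x))^2\le\frac1s\int K(x,z)^2\,E\,u(z)^2\,d\rho(z).$$

Since $\int K(x,z)^2d\rho(z)\le\Lambda^2N$, it follows that

$$[D_tu]\le[u]/36.\tag{2}$$

From any starting function $h_0$, the learner can compute

$$h_t=Kh_{t-1}+K_t(y-h_{t-1}).$$

The residuals $r_t=y-h_t$ satisfy $r_t=b+D_tr_{t-1}$. Write $D_{[i,t]}=D_t\cdots D_i$, an empty product being the identity. Then

$$r_t=b+\sum_{i=2}^tD_{[i,t]}b+D_{[1,t]}r_0.\tag{3}$$

*Step 1: a rough approximation.* Use blocks $1,\dots,T$ to define the map $G(h_0)=Kh_T$ on bounded Borel functions. By (3),

$$y-G(h_0)=Sb+Q(y-h_0),$$

where

$$S=I+K+\sum_{i=2}^TKD_{[i,T]},\qquad Q=KD_{[1,T]}.$$

Let $L_i(\cdot,z)$ be the result of applying $D_{[i+1,T]}$ to the function $K(\cdot,z)$. Then

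$$D_{[i,T]}u(x)=\int L_i(x,z)u(z)\,d(\rho-\rho_i)(z).$$

Consequently, the operator norm of $KD_{[i,T]}$ for the supremum norm is at most

$$Z_i=M\iint|L_i(x,z)|\,d(\rho+\rho_i)(z)\,d\rho(x).$$

The kernel $L_i$ is independent of block $i$, and (2) gives $E|L_i(x,z)|\le36^{i-T}M$ for all $x,z$. Hence $EZ_i\le2M^2\,36^{i-T}$. In particular,

$$P[Z_1>1/2]\le\delta/16,\qquad E\Big[1+\Lambda+\sum_{i=2}^TZ_i\Big]\le5M^2 .$$

By Markov's inequality, outside an event of probability $\delta/2$ we have both $Z_1\le1/2$ and $\|S\|\le20M^2/\delta$.

The number $Z_1$ depends only on the sample locations. When $Z_1\le1/2$, the map $G$ is a contraction, and the learner takes its fixed point $h^*=\lim_jG^j(0)$. This uses no new samples. Otherwise it takes $h^*=0$. Outside the exceptional event,

$$\|y-h^*\|\le2\|S\|\beta\le40M^2\beta/\delta\le2^T\beta.\tag{4}$$

*Step 2: accuracy at most points.* Condition on an outcome satisfying (4). Relabel the remaining blocks $1,\dots,2T$, and run the recursion from $h_0=h^*$. Let $h$ be the pointwise median of $h_{T+1},\dots,h_{2T}$. The learner returns $\tilde f=Kh$.

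If $\beta=0$, then $h=y=\tilde f$. Otherwise, scale the analysis so that $\beta=1$.

Fix $x$. Call an interval $J\subset\{1,\dots,2T\}$ *bad* if $|D_Jb(x)|>2^{-|J|}$. By (2) and Chebyshev's inequality, $J$ is bad with probability at most $18^{-2|J|}$. For disjoint intervals these events are independent.

Call a time $t\in\{T+1,\dots,2T\}$ *spoiled* if some bad interval ends at $t$. Choose a bad interval ending at the last spoiled time, then one ending at the last spoiled time to the left of that interval, and so on. This gives disjoint bad intervals covering all spoiled times.

There are at most $3^{2T}$ families of disjoint intervals, since each index is uncovered, begins an interval, or continues one. Therefore

$$P[\text{more than }T/2\text{ times are spoiled}]\le3^{2T}\,18^{-T}=2^{-T}.$$

Also, by (2) and (4),

$$P\big[\,|D_{[1,t]}r_0(x)|>1\text{ for some }t>T\,\big]\le4^T\sum_{t>T}36^{-2t}\le2^{-T}.$$

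Outside these two events, (3) gives $|r_t(x)|\le1+\sum_{j\ge1}2^{-j}+1=3$ for a majority of the times $t>T$. Thus

$$P[\,|y(x)-h(x)|>3\,]\le2^{1-T}.\tag{5}$$

*Step 3: accuracy everywhere.* By (2), (3) and (4), $[r_t]\le2$ for $t>T$. At least half of the numbers $r_t(x)$, $t>T$, are at least as large in modulus as their median. Hence $E(y(x)-h(x))^2\le8$.

Put $e=(|y-h|-3)_+$. By (5) and the Cauchy–Schwarz inequality, $E\,e(x)\le4\cdot2^{-T/2}$ for every $x$. Therefore

$$P\Big[M\int e\,d\rho>1\Big]\le4M\,2^{-T/2}\le\delta/2 .$$

Outside this event, (1) gives, at all points simultaneously,

$$|y-Kh|\le|b|+|K(y-h)|\le1+3\Lambda+M\int e\,d\rho\le5\Lambda.\qquad\square$$

We can now state the main result.

**Theorem 4.** *Let $F\subset C(\Omega)$ be convex and symmetric, and let $0<\delta<1$.*

*(a) Suppose $F$ has a scheme with $n$ measurements, of accuracy $\epsilon$ and precision $\eta=\epsilon/\Lambda$. Then there are a distribution $\rho$ and a learner such that, with*

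$$m\ \ge\ c\,\Lambda^2\,n\,\ln\frac{2\Lambda n}{\delta}$$

*samples of precision $\eta$ from $\rho$, each $f\in F$ satisfies $\|f-\tilde f\|\le16\Lambda\epsilon$ with probability at least $1-\delta$. If $F$ is invariant under a group as in Lemma 1, then $\rho$ can be the invariant distribution.*

*(b) For any prescribed $\rho$ with $v(\rho)>0$, the same guarantee holds with $1/v(\rho)$ in place of $n$.*

*Proof.* Lemmas 1 and 2 provide a kernel, with $N=3n$ in (a) and $N=1/v(\rho)$ in (b). If $\|y-f\|\le\eta$, then

$$\|y-Ky\|\le\epsilon+(1+\Lambda)\eta\le3\epsilon .$$

By Lemma 3, with probability at least $1-\delta$, $\|f-\tilde f\|\le\eta+15\Lambda\epsilon\le16\Lambda\epsilon$. □

For bounded $\Lambda$, we thus have $m=O(n\ln n+n\ln\frac1\delta)$, with no further dependence on the class or the domain.

As an illustration, consider $C^2$ functions on the torus $\mathbb T^k=\mathbb R^k/\mathbb Z^k$. The simplex estimate used in [3] needs a bound on second derivatives in every direction. For periodic functions, a bound along the axes already gives the same powers of $k$ and $\epsilon$, with a larger constant in the base.

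**Corollary 5.** *Let $n=\lceil4\sqrt{kC/\epsilon}\,\rceil^k$. Each $f\in C^2(\mathbb T^k)$ with $|\partial^2f/\partial x_j^2|\le2C$ for $j=1,\dots,k$ can be learned to accuracy $\epsilon$, with probability $1-\delta$, from $c\,n\ln(2n/\delta)$ exact uniform samples.*

*Proof.* Multilinear interpolation on the grid of $q^k=n$ points has norm $1$ and error at most $kC/(4q^2)\le\epsilon/64$. It is therefore a scheme of precision $\epsilon/64$ and accuracy $\epsilon/32$. Apply Theorem 4 with $\Lambda=2$. □

## 3. Learning an Unknown Translation-Invariant Class

The preceding learner uses a kernel built from $F$. On $\mathbb T^k$, with the uniform distribution, we now show that it is enough to know that such a kernel exists.

Let $\mathcal P_R$ be the space of real trigonometric polynomials with frequencies in $\Gamma=\{-R,\dots,R\}^k$, where $R\ge1$. Let $\Phi_R\in\mathcal P_R$ be the product Fejér kernel.

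### 3.1. Test Functions for All Kernels

For $N\ge1$, put

$$U_N=\{u\in\mathcal P_R:\ \|u\|_1\le1,\ \|u\|_2^2\le N\}.$$

We want to estimate integrals against all the functions $u*u$, $u\in U_N$, from roughly $N$ samples. We cut $u*u$ into layers by height and approximate each layer separately. The high layers are the hardest to sample, but they need the smallest nets.

The nets come from Maurey's empirical method, used as in [15] with space and frequency exchanged. Related coverings of sumsets appear in [2].

**Lemma 6.** *Let $\theta,\delta\in(0,1)$, and put $\ell=\ln(2kRN/(\theta\delta))$. There is a finite family $\Psi$ of continuous functions, each with $\|\psi\|_1\le2$, with the following properties.*

*(a) For every $u\in U_N$, some $\psi\in\Psi$ has $\|u*u-\psi\|_1\le\theta$.*

*(b) Let $r$ be a bounded Borel function, and let $\nu$ be the empirical measure of $s\ge c\,\theta^{-4}k^2N\ell^6$ uniform samples. With probability at least $1-\delta$,*

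$$\max_{\psi\in\Psi}\Big|\int r\psi\,d\nu-\int r\psi\Big|\le\theta\|r\|.$$

*Proof.* Give $U_N$ the metric $d(u,u')=\max_{\xi\in\Gamma}|\hat u(\xi)-\hat u'(\xi)|$. We first bound its covering numbers at a scale $0<\tau\le1$.

Since $\|u\|_1\le1$, we can write $\hat u(\xi)=E[\sigma e^{-2\pi i\xi\cdot Z}]$ for a random pair $(\sigma,Z)\in\{-1,0,1\}\times\mathbb T^k$. Average $q$ independent copies. Hoeffding's inequality, applied to real and imaginary parts, bounds the probability of an error above $\tau/4$ at some $\xi\in\Gamma$ by $4|\Gamma|e^{-q\tau^2/64}$. This is less than $1$ for $q=\lfloor64\tau^{-2}\ln(4|\Gamma|)\rfloor+1$.

Rounding each $Z$ to a grid with $p=\lceil13kR/\tau\rceil$ points per axis changes these averages by at most $\pi kR/p\le\tau/4$. So every $\hat u$ is within $\tau/2$ of one of at most $(3p^k)^q$ vectors. Hence $U_N$ contains a $\tau$-net of at most that size.

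Let $B=\lceil\log_2N\rceil+1$. For $0\le j<B$, let $\mathcal N_j\subset U_N$ be such a net at scale

$$\tau_j=\frac{\theta\,2^{j/2}}{4B\sqrt N}\le1 .$$

Since $B\le c\ell$, the preceding estimate gives

$$\ln|\mathcal N_j|\le c\,\tau_j^{-2}k^2\ell^2\le c\,\theta^{-2}k^2\ell^4\,N2^{-j}.\tag{6}$$

Let $\operatorname{clip}_H(a)=\max(-H,\min(a,H))$. Define the layer maps $\chi_0=\operatorname{clip}_1$ and $\chi_j=\operatorname{clip}_{2^j}-\operatorname{clip}_{2^{j-1}}$ for $j\ge1$. Each $\chi_j$ is $1$-Lipschitz and satisfies $|\chi_j(a)|\le\min(|a|,2^j)$. For $j\ge1$ it vanishes on $[-2^{j-1},2^{j-1}]$. Moreover, $\sum_{j<B}\chi_j(a)=a$ for $|a|\le N$.

Let $\Psi$ consist of those sums

$$\sum_{j<B}\chi_j(u_j*u_j),\qquad u_j\in\mathcal N_j,$$

whose $L^1$ norm is at most $2$.

To prove (a), choose $u_j\in\mathcal N_j$ with $d(u,u_j)\le\tau_j$. Parseval's identity gives

$$\|u*u-u_j*u_j\|_2=\|(\hat u-\hat u_j)(\hat u+\hat u_j)\|_{2}\le2\tau_j\sqrt N .$$

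Both convolutions have $L^1$ norm at most $1$. Thus $\chi_j(u*u)-\chi_j(u_j*u_j)$ vanishes outside a set of measure at most $4\cdot2^{-j}$. By the Cauchy–Schwarz inequality, its $L^1$ norm is at most

$$2\cdot2^{-j/2}\cdot2\tau_j\sqrt N=\theta/B .$$

Since $\|u*u\|\le\|u\|_2^2\le N$, the layers of $u*u$ add up to $u*u$. Summing over $j$ gives a function $\psi$ with $\|u*u-\psi\|_1\le\theta$. Its $L^1$ norm is at most $1+\theta$, so it belongs to $\Psi$.

To prove (b), assume $\|r\|=1$. Each function $r\,\chi_j(u_j*u_j)$ is bounded by $2^j$ and has second moment at most $2^j$. By Bernstein's inequality, its sample mean errs by more than $\theta/B$ with probability at most

$$2\exp\Big(-\frac{s\theta^2}{4B^2\,2^j}\Big).$$

By (6) and $2^j\le2N$, the assumed size of $s$ makes this at most $\delta/(B|\mathcal N_j|)$. Take a union bound over $j$ and $u_j$, and add the errors of the $B$ layers. □

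### 3.2. Sufficient Samples for Reliable Learning of an Unknown Class

The remaining ingredient is that convolutions commute. Two functions reproduced by different kernels therefore have a difference that is reproduced by a third. Commutativity plays a similar role in [7], as does self-convolution in [9].

**Theorem 7.** *Let $k,n,R$ be positive integers, $\Lambda\ge1$, and $\epsilon,\delta\in(0,1/2)$. There is one learner, depending only on these numbers, with the following property.*

*Let $F\subset C(\mathbb T^k)$ be any convex, symmetric, translation-invariant class having a scheme with $n$ measurements, of accuracy $\epsilon$ and precision $\eta=\epsilon/\Lambda$. Suppose that $\|f\|\le1$ and $\|f-\Phi_R*f\|\le\epsilon$ for all $f\in F$. Then, with*

$$m\ \ge\ c\,\Lambda^{16}k^2\,n\,\ln^7\frac{2kR\Lambda n}{\epsilon\delta}$$

*uniform samples of precision $\eta$, each $f\in F$ satisfies $\|f-\tilde f\|\le240\Lambda^3\epsilon$ with probability at least $1-\delta$.*

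*Proof.* Put $N=3n$. Let $H$ be the set of all $h\in C(\mathbb T^k)$ for which some $K\in\mathcal P_R$ satisfies

$$\|K\|_1\le\Lambda,\qquad\|K\|_2^2\le\Lambda^2N,\qquad\|h-K*h\|\le2\epsilon .$$

This set depends only on the given numbers.

We claim that $F\subset H$. Apply Lemmas 1 and 2 with the uniform distribution, and let $K_0(z)$ be the value of the resulting kernel at $(0,-z)$. By translation invariance, $\|f-K_0*f\|\le\epsilon$ on $F$. The kernel $\Phi_R*K_0$ satisfies the two norm bounds by (1). It satisfies the third condition because

$$f-\Phi_R*K_0*f=(f-\Phi_R*f)+\Phi_R*(f-K_0*f).$$

Set $\theta=1/(45\Lambda^4)$ and $T=\lceil\log_2(1/\epsilon)\rceil$. Take $\Psi$ and $s$ from Lemma 6, with $\delta/T$ in place of $\delta$. Then $Ts$ is within the stated sample size.

We next show that $\Psi$ controls differences of members of $H$. Let $f,h'\in H$ have kernels $K,K'$. Put $g=f-h'$ and $J=K+K'-K*K'$. Then

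$$\|J\|_1\le3\Lambda^2,\qquad\|J\|_2\le3\Lambda^2\sqrt N .$$

As convolution operators, $I-J=(I-K)(I-K')=(I-K')(I-K)$. Hence $\|g-J*g\|\le4(1+\Lambda)\epsilon\le8\Lambda\epsilon$, and so

$$\|g-J*J*g\|\le(1+3\Lambda^2)\,8\Lambda\epsilon\le32\Lambda^3\epsilon .$$

Given $x$, choose $x'$ with $2x'=x$, and let $u(z)=J(x'-z)/(3\Lambda^2)$. Then $u\in U_N$ and

$$(J*J*g)(x)=9\Lambda^4\int(u*u)\,g .$$

Since $9\Lambda^4\theta=1/5$, Lemma 6(a) yields

$$\|g\|\le32\Lambda^3\epsilon+\tfrac15\|g\|+9\Lambda^4\max_{\psi\in\Psi}\Big|\int g\psi\Big|.\tag{7}$$

The learner starts from $h=0$ and performs $T$ rounds. In each round it draws $s$ new samples, with empirical measure $\nu$, and forms

$$\Delta(h')=\max_{\psi\in\Psi}\Big|\int(h'-h)\psi-\int(y-h)\psi\,d\nu\Big|.$$

It replaces $h$ by the first term $h'$ of a fixed dense sequence in $H$ for which $\Delta(h')<\inf_H\Delta+\eta$. Such a term exists because $\Delta$ is continuous.

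Condition on the earlier rounds, and apply Lemma 6(b) to $r=y-h$. With probability at least $1-\delta/T$,

$$\Delta(f)\le2\eta+\theta\|y-h\|\le3\eta+\theta\|f-h\| .$$

In that case,

$$\max_{\psi\in\Psi}\Big|\int(f-h')\psi\Big|\le\Delta(f)+\Delta(h')\le7\eta+2\theta\|f-h\| .$$

Substituting in (7) gives $\frac45\|f-h'\|\le95\Lambda^3\epsilon+\frac25\|f-h\|$. Therefore

$$\|f-h'\|\le119\Lambda^3\epsilon+\tfrac12\|f-h\| .$$

With probability at least $1-\delta$ this holds in every round. The final error is then at most $238\Lambda^3\epsilon+2^{-T}\|f\|\le240\Lambda^3\epsilon$. □

The condition on $R$ is mild. Each coordinate has second moment at most $1/R$ under $\Phi_R$. So if the members of $F$ satisfy a Hölder condition with constant $C$ and order $\alpha$, then $\|f-\Phi_R*f\|\le C(k/R)^{\alpha/2}$, and $R=\lceil k(C/\epsilon)^{2/\alpha}\rceil$ suffices. For fixed $k,\Lambda,C,\alpha$, we obtain

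$$m=O\Big(n\ln^7\frac{n}{\epsilon\delta}\Big).$$

The Hölder condition enters only through the logarithm. The leading factor is the optimal cost for the unknown class itself. We do not claim that the exponents of $\Lambda$ and of the logarithm are best possible.

## 4. Necessary Samples for Reliable Learning

The missed-region argument of [3] extends to every class considered here. It complements Theorem 4(b).

**Theorem 8.** *(a) Let $0<\delta<1/2$. If a learner reaches accuracy $\epsilon$ on $F$ with probability $1-\delta$ from $m$ samples of precision $\eta$ drawn from $\rho$, then $(1-v(\rho))^m\le2\delta$. In particular, $v(\rho)>0$, and if $v(\rho)\le1/2$, then*

$$m\ \ge\ \frac1{2v(\rho)}\,\ln\frac1{2\delta}.$$

*(b) For every sufficiently large $n$, some convex symmetric class has a scheme with $n$ point measurements and $\Lambda=1$, but cannot be learned to any finite accuracy with probability $2/3$ from $\frac14n\ln n$ samples, whatever their distribution.*

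*Proof.* For (a), let $f\in F$ have $\|f\|>\epsilon$. Present the targets $\pm f$ through $y=\pm f\,\mathbf 1_{\{|f|>\eta\}}$. With probability $(1-\rho\{|f|>\eta\})^m$, both give only zeros, and the learner fails on at least one of them. This probability is therefore at most $2\delta$. Take the supremum over $f$, and use $-\ln(1-v)\le2v$ for $v\le1/2$.

For (b), take all functions on an $n$-point set. At least $n/2$ points have probability at most $2/n$. The events that individual points are sampled are negatively associated. So for $m\le\frac14n\ln n$, the probability that all points are sampled is at most

$$\exp\big(-\tfrac n2(1-2/n)^m\big),$$

which tends to $0$. Give the target independent random signs and a modulus larger than the required accuracy. Given that a point is missed, the learner fails with probability at least $1/2$. □

Thus the single quantity $1/v(\rho)$ bounds the sample size from below at accuracy $\epsilon$. Up to a logarithm and a factor $\Lambda^2$, it also bounds it from above at accuracy $16\Lambda\epsilon$.

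Finite precision is essential in Theorem 4(a). Consider the class $\sum_x|f(x)|\le1$ on $q$ points. By Hoeffding's inequality, $O(\epsilon^{-2}\ln q)$ exact measurements with random signs recover its members to accuracy $\epsilon$. Yet for $\epsilon<1$, random function values need order $q$ samples even to find the indicator of the least likely point.

## 5. Necessary Samples at Higher Accuracy

Theorem 4 passes from accuracy $\epsilon$ to accuracy $16\Lambda\epsilon$. We finish by showing that a loss of this order is unavoidable for any bound that is nearly linear in $n$ and independent of the domain.

**Theorem 9.** *Let $\Lambda=4\lambda$ for an integer $\lambda\ge2$, and let $\eta=1$ and $\epsilon=\Lambda$. There is $c_\Lambda>0$ such that, for arbitrarily large $n$, some convex symmetric class on a finite set has a scheme with $n$ point measurements, while*

$$m\ \ge\ c_\Lambda\,n^2$$

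*samples of precision $\eta$, from any distribution, are necessary to reach accuracy $\Lambda\epsilon/80$ with probability $2/3$.*

*Proof.* Let $q\ge16$. The domain has $q$ rows. Row $j$ consists of the points $(j,i)$, $1\le i\le q$, and the points $(j,\sigma)$, $\sigma\in\{-1,1\}^q$. The class consists of the functions

$$f(j,i)=a_{ji},\qquad f(j,\sigma)=\frac\lambda q\sum_i\sigma_ia_{ji},\qquad\text{where }\sum_j\max_i|a_{ji}|\le\lambda .$$

The scheme measures $t=\lceil\lambda\ln(3\lambda)\rceil$ random points $(j,i)$ in each row. It flags the row if some answer exceeds $2$ in modulus. A flagged row has $\max_i|a_{ji}|>1$, so at most $\lambda$ rows are flagged. In these rows the scheme measures every $(j,i)$ and substitutes the answers in the defining formulas, with error at most $\lambda$. Elsewhere it returns $0$. It uses at most $n=q(t+\lambda)$ measurements.

An error above $4\lambda$ can occur only in an unflagged row with $\frac1q\sum_i|a_{ji}|>4$. At most $\lambda$ rows satisfy this inequality. In each of them, more than a fraction $1/\lambda$ of the entries exceed $3$ in modulus. Such a row stays unflagged with probability at most $e^{-t/\lambda}\le1/(3\lambda)$. Hence the scheme reaches accuracy $\epsilon=4\lambda$ with probability at least $2/3$.

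For the lower bound, choose $j$ and $\sigma$ uniformly at random. Put $a_{ji}=\lambda\sigma_i$, with all other rows zero, and let $y$ be $f$ rounded to integers. Fix the sample locations and the learner's random choices.

The required accuracy is $\Lambda\epsilon/80=\lambda^2/5$. If one output is that close to the targets for both $(j,\sigma)$ and $(j,\sigma')$, then evaluation at the point $(j,\sigma)$ gives $\sigma\cdot\sigma'\ge3q/5>q/2$. By Hoeffding's inequality, for fixed $j$, one output is correct for at most a fraction $e^{-q/8}$ of the sign vectors.

At least three quarters of the rows contain at most $4m/q$ samples. For such a row $j$, there are at most $(2\lambda^2+1)^{4m/q}$ possible outputs as $\sigma$ varies. The probability of success is therefore at most

$$\frac14+(2\lambda^2+1)^{4m/q}\,e^{-q/8}.$$

If $m\le q^2/(64\ln(2\lambda^2+1))$, this is at most $\frac14+e^{-q/16}<\frac23$. Averaging over the sample and the learner's choices shows that some fixed target is learned with probability below $2/3$. Since $q=n/(t+\lambda)$, the theorem follows. □

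For fixed $\Lambda$ of this form and $\delta=1/3$, the worst-case sample size is thus $\Theta(n\ln n)$ at accuracy $16\Lambda\epsilon$, and at least of order $n^2$ at accuracy $\Lambda\epsilon/80$.

## References

[1] B. Adcock, A. Gupta, Universal, sample-optimal algorithms for recovery of anisotropic functions from i.i.d. samples, arXiv:2604.07660 (2026).

[2] N. Alon, H.T. Pham, Random Cayley graphs and random sumsets, Preprint (2025).

[3] D.A. Cooper, Learning $C^2$ and Hölder functions, *International Journal of Pure and Applied Mathematics*, **32** (2006), 71-82.

[4] F. Dai, A. Prymak, Sampling discretization of the uniform norm for hyperbolic-cross trigonometric polynomials, arXiv:2610.07679 (2026).

[5] D.L. Donoho, Statistical estimation and optimal recovery, *Annals of Statistics*, **22** (1994), 238-270.

[6] V. Feldman, A general characterization of the statistical query complexity, In: *Proceedings of the Conference on Learning Theory* (2017).

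[7] A. Goldenshluger, O. Lepski, Structural adaptation via $L_p$-norm oracle inequalities, *Probability Theory and Related Fields*, **143** (2009), 41-71.

[8] J.H. Halton, Sequential Monte Carlo, *Proceedings of the Cambridge Philosophical Society*, **58** (1962), 57-78.

[9] Z. Harchaoui, A. Juditsky, A. Nemirovski, D. Ostrovskii, Adaptive denoising of signals with local shift-invariant structure, arXiv:1806.04028 (2018).

[10] D. Krieg, E. Novak, M. Sonnleitner, Recovery of Sobolev functions restricted to iid sampling, arXiv:2108.02055 (2021).

[11] D. Krieg, E. Novak, M. Ullrich, On the power of adaption and randomization, arXiv:2406.07108 (2024).

[12] D. Krieg, K. Pozharska, M. Ullrich, T. Ullrich, Sampling projections in the uniform norm, arXiv:2401.02220 (2024).

[13] D. Krieg, M. Ullrich, Approximation of functions: Optimal sampling and complexity, arXiv:2602.02066 (2026).

[14] D.M. Ostrovskii, Near-optimal and tractable estimation under shift-invariance, arXiv:2411.03383 (2024).

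[15] M. Rudelson, R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, *Communications on Pure and Applied Mathematics*, **61** (2008), 1025-1045.

[16] M. Sonnleitner, M. Ullrich, On the power of iid information for linear approximation, arXiv:2310.12740 (2023).

[17] V.N. Temlyakov, On universal sampling recovery in the uniform norm, arXiv:2307.04017 (2023).

[18] G.W. Wasilkowski, H. Woźniakowski, The power of standard information for multivariate approximation in the randomized setting, *Mathematics of Computation*, **76** (2007), 965-988.

[19] Z.B. Zabinsky, R.L. Smith, B.P. Kristinsdottir, Optimal estimation of univariate black-box Lipschitz functions with upper and lower error bounds, *Computers and Operations Research*, **30** (2003), 1539-1553.
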